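\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Worst-Case Truncation Order Inside the Convergence Disk\\
for Null-Space SVD Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Li, Cohen and Puzis expand the SVD null-space estimator of \(Z+\sigma\cE\) in
powers of \(\sigma\) and obtain its convergence radius \(\rho\) from a complex
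exceptional point. We ask how much accuracy this radius guarantees in the
worst case. Let \(Z\) have \(m\) rows and rank \(r<m\). Order
\(5rm+O(\log(1/\delta))\) always gives projector error at most \(\delta\) on
\(0\leq\sigma\leq\rho/2\), with no dependence on norms or on the size of
spectral gaps. For every \(r\geq2\), we construct data with \(m+r\) columns
whose smallest left singular vector rotates repeatedly on this interval.
Every rational approximation of its projector with error at most \(1/3\) has
degree at least \(\lfloor rm/128\rfloor\). The order \(rm\) is therefore
optimal, also for Pad\'e approximation. For simple nullity, the supremum of
\(\rho\) times the norm of the first-order error coefficient lies between
\(\frac14\binom m2\) and \(\binom m2\). Rank one behaves differently. There
the truncation error is dimension-free, both for the smallest singular vector
and for the complete null space. For the complete null space, the
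corresponding supremum over all dimensions is exactly \(\sqrt2\).
\end{abstract}

\section{Contributions}

The convergence theorem of Li, Cohen and Puzis \cite{lcp2026} gives truncation
error \(O(|\sigma|^{K+1})\) at order \(K\) inside the exceptional-point disk.
Its constant depends on the data. We determine how far this statement can be
made uniform. The signal has \(m\) rows and rank \(r\), and all theorems are
deterministic.
\begin{enumerate}
    \item We bound the retained projector on its whole disk in terms of the
    radius, \(m\) and \(r\) alone (Theorem~\ref{thm:upper}). Up to half the
    radius, geometric convergence sets in after at most \(5rm\) orders.

    \item For all \(2\leq r<m\), with \(m+r\) measurements, we construct
    examples in which the smallest singular vector has a delay of the same
    order (Theorem~\ref{thm:rotation} and Corollary~\ref{cor:lower}). The lower
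    bound holds for every rational approximant, however it is computed. For
    simple nullity, it matches the exponent in Theorem~\ref{thm:upper} within a
    factor of four.

    \item For \(r=1\), we prove a dimension-free truncation bound for the
    smallest singular vector and for the complete null space
    (Theorem~\ref{thm:rank-one}). Thus, for the smallest singular vector, the
    worst-case order at fixed accuracy jumps from a constant to order \(m\)
    between ranks one and two.

    \item For \(r=1\) and full nullity, we give an explicit ceiling on the
    radius with optimal constant (Theorem~\ref{thm:ceiling}). Under Gaussian
    noise with aspect ratio in \((0,1)\), this ceiling tends to the BBP
    threshold.
\end{enumerate}

\section{Problem setting}

Let \(Z,\cE\in\R^{m\times\tau}\), with \(1\leq r=\operatorname{rank}Z<m\) and
nullity \(q_0=m-r\). For \(s\in\C\), put
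\begin{equation}
    A(s)=(Z+s\cE)(Z+s\cE)^T=A_0+sA_1+s^2A_2.
\end{equation}
Matrix norms are spectral norms. A \emph{pencil} is a polynomial of degree at
most two with real symmetric matrix coefficients.

We use Rellich's theorem \cite[Ch.~II, Theorem~6.1]{kato1995}: near every real
point, the eigenvalue branches of a pencil and their eigenprojectors are
holomorphic, and the projectors are orthogonal for real \(s\). Applied to
\(s^{-2}A(s)\) as a pencil in \(1/s\), it also covers the projectors at
\(s=\infty\).

Let the orthonormal columns of \(Q_0\) span \(\operatorname{Null}(Z^T)\). The
\(q_0\) branches that vanish at zero are \(\mu_js^2+O(s^3)\), where
\(\mu_0\leq\cdots\leq\mu_{q_0-1}\) are the eigenvalues of
\(W=Q_0^T(A_2-A_1A_0^+A_1)Q_0\) \cite{lcp2026}. Fix a retained nullity
\(1\leq q\leq q_0\). If \(q<q_0\), we assume \(\mu_{q-1}<\mu_q\), as in
\cite{lcp2026}. The projector onto the \(q\) smallest left singular vectors
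then has an expansion and truncations
\begin{equation}
    P_q(s)=\sum_{j\geq0}s^jP_{q,j},
    \qquad
    P_q^{[K]}(s)=\sum_{j=0}^Ks^jP_{q,j}.
\end{equation}
For \(q_0=1\), \(\|P_{1,1}\|\) is the norm of the first-order coefficient
\(\eta_1\) of the unit null vector.

Let \(\rho_q\) be the largest \(R\) such that \(P_q\) is holomorphic in
\(|s|<R\) and, for \(0<|s|<R\), the spectra of \(A(s)\) on the range and kernel
of \(P_q(s)\) are disjoint. This is the exceptional-point radius of
\cite{lcp2026}, phrased to allow permanently repeated eigenvalues. For
\(0<\sigma<\rho_q\), continuity shows that \(P_q(\sigma)\) is the exact SVD
projector. The Taylor radius is at least \(\rho_q\). We take
\(\rho_q<\infty\), since otherwise Theorem~\ref{thm:upper} and Liouville's
theorem make \(P_q\) constant.

The number of eigenvalue pairs that involve a signal branch is
\begin{equation}
    \boxed{N=\binom r2+rq_0,}
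    \qquad \frac{rm}2\leq N\leq rm.
\end{equation}

\section{A projector bound from the radius alone}

For \(\Im a>0\), write \(b_a(s)=(s-a)/(s-\bar a)\). Set \(J(s)=2P_q(s)-I\).

\begin{prop}[Half-plane bound]
\label{prop:blaschke}
There are points \(a_1,\ldots,a_n\) in the upper half-plane, with \(n\leq2N\)
and repetitions allowed, with the following property. If \(P_q\) is
holomorphic in \(|s|<R\), then
\begin{equation}
    \|J(s)\|\leq\prod_{j=1}^n|b_{a_j}(s)|^{-1/2},
    \qquad |s|<R,\quad \Im s>0.
    \label{eq:blaschke}
\end{equation}
\end{prop}

\begin{proof}
Let \(\lambda_1,\ldots,\lambda_p\) be the distinct eigenvalue branches, that
is, the roots of the squarefree part of the characteristic polynomial. Then
\(D=\prod_{i<j}(\lambda_i-\lambda_j)^2\) is a nonzero real polynomial in \(s\).
Each branch is \(O(|s|^2)\) at infinity, so \(\deg D\leq4\binom p2\). Each pair
of branches vanishing at zero contributes a factor \(s^4\), and there are at
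most \(N\) other pairs. Hence \(D\) has at most \(4N\) nonzero roots. Let
\(a_1,\ldots,a_n\) be its roots in the upper half-plane, with multiplicity.
Conjugation symmetry gives \(n\leq2N\).

The identity \(\prod_i(A-\lambda_iI)=0\) holds for real \(s\), and therefore
for all \(s\). Where \(D\ne0\), the eigenprojectors are thus
\[
    \Pi_i=\prod_{j\ne i}\frac{A-\lambda_jI}{\lambda_i-\lambda_j}.
\]
In particular, \(|D|^{1/2}\|\Pi_i\|\) is locally bounded. Define
\[
    \phi(s)=\max_{\kappa\in\{-1,1\}^p}
       \log\Bigl\|\sum_i\kappa_i\Pi_i(s)\Bigr\|
       +\frac12\sum_j\log|b_{a_j}(s)|.
\]
The maximum does not depend on the labelling of the branches, so \(\phi\) is
single-valued. It is subharmonic away from the \(a_j\) and bounded above near
them. It therefore extends subharmonically to the upper half-plane.

A signed sum of complementary orthogonal projectors has norm one. By
Rellich's theorem, \(\phi\) tends to zero at every real point and at infinity.
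The maximum principle gives \(\phi\leq0\). By analytic continuation from small
real \(s\), the matrix \(J(s)\) is one of the signed sums wherever
\(D(s)\ne0\). This proves \eqref{eq:blaschke}.
\end{proof}

The bound \eqref{eq:blaschke} blows up at collisions inside the disk, although
\(P_q\) is regular there. We remove these points by reflection.

\begin{theorem}[Gap-free growth and truncation bounds]
\label{thm:upper}
Suppose that \(P_q\) is holomorphic in \(|s|<R\), for example \(R=\rho_q\).
Then
\begin{equation}
    \boxed{
    \|2P_q(s)-I\|\leq\left(\frac{R+|s|}{R-|s|}\right)^{N}
    \quad(|s|<R),
    \qquad R\,\|P_{q,1}\|\leq N.}
    \label{eq:growth}
\end{equation}
For \(0<x\leq1/2\) and \(K\geq0\),
\begin{equation}
    \max_{|s|\leq xR}\|P_q(s)-P_q^{[K]}(s)\|\leq7^{2xN}(2/3)^K.
    \label{eq:truncation}
\end{equation}
This is at most \(\delta\in(0,1)\) once
\(K\geq10xN+\frac52\log(1/\delta)\).
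\end{theorem}

\begin{proof}
Choose \(R'<R\) different from every \(|a_j|\). Put \(a_j^*=a_j\) if
\(|a_j|>R'\), and \(a_j^*=R'^2/\bar a_j\) otherwise. Then \(\Im a_j^*>0\),
\(|a_j^*|>R'\), and \(|b_{a_j^*}|=|b_{a_j}|\) on \(|s|=R'\). The function
\[
    \log\|J(s)\|+\frac12\sum_j\log|b_{a_j^*}(s)|
\]
is subharmonic in the upper half-disk of radius \(R'\). It vanishes on the
diameter and is nonpositive on the semicircle by \eqref{eq:blaschke}. It is
therefore nonpositive inside. Moreover,
\(|b_{a_j^*}(s)|^{-1}\leq(R'+|s|)/(R'-|s|)\). Letting \(R'\uparrow R\) and
using conjugation proves the first inequality in \eqref{eq:growth}.

Write \(J_0=J(0)\). Since \(J^2=I\), the real symmetric matrices \(J_0\) and
\(P_{q,1}\) anticommute. Hence, as \(y\downarrow0\),
\[
    J(\ii y)^*J(\ii y)=I+4\ii yJ_0P_{q,1}+O(y^2).
\]
The matrix \(J_0P_{q,1}\) is real and antisymmetric, with norm
\(\|P_{q,1}\|\). Thus \(\|J(\ii y)\|=1+2y\|P_{q,1}\|+O(y^2)\). Comparing
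first-order terms gives the second inequality.

By convexity of its logarithm, \((1+y)/(1-y)\) is at most \(7^{4y/3}\) for
\(0\leq y\leq3/4\). Cauchy's estimate on \(|s|=3xR/2\) now gives
\[
    \|P_{q,j}\|(xR)^j\leq\tfrac12\,7^{2xN}(2/3)^j,\qquad j\geq1.
\]
Summing over \(j>K\) proves \eqref{eq:truncation}. The last assertion uses
\(\log7<5\log(3/2)\) and \(\log(3/2)>2/5\).
\end{proof}

\section{Matching examples}

We take two copies of one pencil and couple them weakly. The smallest
eigenvector is then governed by a \(2\times2\) matrix whose entries are
quadratic forms in the eigenvector of a single copy. We arrange that these
forms can imitate any polynomial of degree up to a constant multiple of
\(rm\).

\subsection{From pencils to SVD data}

Call \(T(s)=T_0+sT_1+s^2T_2\) \emph{admissible} if \(T_0\) is positive
semidefinite and singular, and \(\Pi_0T_1\Pi_0=0\), where \(\Pi_0\) is the
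orthogonal projector onto \(\operatorname{Null}(T_0)\). The rank and nullity
of \(T\) mean those of \(T_0\).

\begin{prop}[Realization]
\label{prop:realization}
For an admissible \(m\times m\) pencil \(T\) of rank \(r\), there are
\(Z,\cE\in\R^{m\times(m+r)}\) and \(L\geq0\) such that
\(A(s)=T(s)+Ls^2I\). In particular, \(A\) and \(T\) have the same
eigenprojectors and collisions.
\end{prop}

\begin{proof}
Write \(T_0=Z_1Z_1^T\) with \(Z_1\in\R^{m\times r}\), and put
\(E_1=\frac12(I+\Pi_0)T_1(Z_1^+)^T\). Then
\(E_1Z_1^T+Z_1E_1^T=T_1-\Pi_0T_1\Pi_0=T_1\). For large \(L\), let
\(E_2=(T_2+LI-E_1E_1^T)^{1/2}\). Take \(Z=[Z_1,0]\) and \(\cE=[E_1,E_2]\).
\end{proof}

\subsection{Two seed pencils}

A \emph{seed} is an admissible pencil with one eigenvalue
\(\lambda(s)=O(s^3)\), all of whose other eigenvalues are at least \(cs^2\) for
some \(c>0\) and all small real \(s\). By Rellich's theorem, \(\lambda\) has an
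eigenvector \(v(s)\) that is holomorphic near zero and real for real \(s\), with
\(v^Tv=1\). A space of holomorphic germs has \emph{depth} \(n\) if, for each
\(0\leq j<n\), it contains a function \(s^j+O(s^{j+1})\).

\begin{prop}[Dense seed]
\label{prop:dense}
For every \(d\geq1\), there is a \(d\times d\) seed of nullity one for which
the functions \(v^TMv\) have depth \(d^2+2d\) as \(M\) ranges over pencils, and
depth \(d(d+1)/2\) as \(M\) ranges over constant real symmetric matrices.
\end{prop}

\begin{proof}
Let \(\ell_i(s)=is^2-i^2\) for \(1\leq i\leq d\), and start from
\[
    T(s)=\operatorname{diag}(\ell_1,\ldots,\ell_d)-\pi\mathbf1\mathbf1^T.
\]
We use only that \(\pi\) is positive and transcendental. For real \(s\), the
smallest eigenvalue \(\lambda(s)\) lies below every \(\ell_i\) and is simple.
It has the eigenvector \(w_i=(\ell_i-\lambda)^{-1}\), with
\(\pi\sum_iw_i=1\).

We first show that \(\lambda\) has degree \(d\) over \(\R(s)\). With
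\(p_0=\prod_i(\ell_i-z)\), we have \(\det(T-zI)=p_0+\pi\,\partial_zp_0\). This
is linear in \(\pi\), with coprime coefficients in \(\Q[s,z]\). By Gauss's
lemma it is irreducible over \(\Q(\pi)\). As \(s\to\infty\), its roots divided
by \(s^2\) tend to the distinct integers \(1,\ldots,d\). By the
implicit-function theorem, each root is a Laurent series in \(1/s\) with
coefficients in \(\Q(\pi)\). Any factor over \(\R\) that is monic in \(z\)
therefore has coefficients in \(\Q(\pi)\). This proves irreducibility over
\(\R\).

Next, the \(d^2+2d\) functions
\begin{equation}
    s^nw_i\quad(0\leq n\leq2),
    \qquad
    s^nw_iw_j\quad(i<j,\ 0\leq n\leq1)
    \label{eq:family}
\end{equation}
are linearly independent over \(\R\). Indeed, multiplying a relation by
\(p_0\) shows that
\[
    \sum_i c_i(s)\prod_{l\ne i}(\ell_l-z)
    +\sum_{i<j}c_{ij}(s)\prod_{l\ne i,j}(\ell_l-z)
\]
vanishes at \(z=\lambda(s)\), where \(\deg c_{ij}\leq1\). Its degree in \(z\)
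is less than \(d\), so it vanishes identically. At \(s=\pm\sqrt{i+j}\) and
\(z=ij\), we have \(\ell_l-z=-(l-i)(l-j)\). Only the term containing
\(c_{ij}\) survives, so \(c_{ij}\) has two roots and is zero. Setting
\(z=\ell_i(s)\) then gives \(c_i=0\).

Put \(v=w/\|w\|\). Since \(w_i=\pi w_i\sum_jw_j\), each function in
\eqref{eq:family}, divided by \(\|w\|^2\), equals \(v^TMv\) for a pencil \(M\).
The pencil is constant for the \(d(d+1)/2\) functions with \(n=0\). Linearly
independent real-analytic functions have a Wronskian that is not identically
zero. Move the origin to a real point where the Wronskians of both normalized
families are nonzero. This gives the two depths. Subtracting the quadratic
Taylor polynomial of \(\lambda\), times \(I\), turns \(T\) into a seed without
changing \(v\).
\end{proof}

The second seed makes use of null directions as well as signal directions.

\begin{prop}[Chain seed]
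\label{prop:chain}
For integers \(a\geq1\) and \(g\geq0\), there is a seed of rank \(2a-1\) and
nullity \(g+1\), with \(T_0\) an orthogonal projector, for which the functions
\(v^TMv\) with constant \(M\) have depth \(2a(g+1)\).
\end{prop}

\begin{proof}
Put \(h=2a\). In coordinates \(x_0,\ldots,x_{h-1},y_1,\ldots,y_g\), let
\(T(s)\) be the matrix of
\begin{equation}
    \sum_{i=1}^{h-1}(x_i-sx_{i-1})^2+s^2x_a^2
    +s^2\sum_{j=1}^gj(y_j-x_0)^2.
    \label{eq:chain}
\end{equation}
It is admissible, and \(T_0\) is the projector onto \(x_1,\ldots,x_{h-1}\). On
\(x_0=0\), the form is at least \(s^2\) times the squared norm for small real
\(s\). Hence the second eigenvalue is at least \(s^2\). The test vector
\(x_i=s^i\), \(y_j=1\) gives \(0\leq\lambda\leq s^{h+2}\). Thus \(T\) is a
seed.

Now let \(x_i,y_j\) be the coordinates of \(v(s)\). If
\(\lambda=o(s^{h+2})\), then \eqref{eq:chain} gives
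\[
    x_i-sx_{i-1}=o(s^{a+1}),\qquad x_a=o(s^a),\qquad y_j-x_0=o(s^a).
\]
These relations force \(x_0\to0\) and then \(v\to0\), which is impossible. So
\(\zeta=\lambda/s^2\) vanishes to order exactly \(h\).

With \(x_h=0\), the eigenvector equations include
\[
    (1+O(s^2))x_i=sx_{i-1}+sx_{i+1}\quad(1\leq i<h),
    \qquad
    y_j=\frac{j}{j-\zeta}\,x_0.
\]
Downward induction gives \(x_i=s(1+O(s^2))x_{i-1}\). Consequently
\(x_0(0)\ne0\), and \(x_i\) vanishes to order exactly \(i\). By partial
fractions, the span of \(x_0,y_1,\ldots,y_g\) contains
\[
    \frac{x_0\,\zeta^n}{\prod_{j=1}^g(j-\zeta)},\qquad 0\leq n\leq g,
\]
which vanishes to order exactly \(hn\). Its product with \(x_i\) is a constant
quadratic form in \(v\) and has order \(i+hn\). These orders run through
\(0,\ldots,h(g+1)-1\).
\end{proof}

\subsection{A rapidly rotating singular vector}

Define
\begin{equation}
    k_\star=
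    \begin{cases}
       \lceil rm/4\rceil,& q_0=1,\\
       \lfloor rm/16\rfloor,& q_0\geq2\text{ and }r\geq2.
    \end{cases}
    \label{eq:kstar}
\end{equation}

\begin{theorem}[Rotation inside the convergence disk]
\label{thm:rotation}
In either case of \eqref{eq:kstar}, let \(k\) be an integer with
\(1\leq k\leq k_\star\). There is a sequence of pairs
\(Z,\cE\in\R^{m\times(m+r)}\), with \(\operatorname{rank}Z=r\) and
\(\rho_1=1\), along which
\begin{equation}
    \boxed{
    P_1(s)\longrightarrow u_k(s)u_k(s)^T,
    \qquad
    u_k(s)=\cos\bigl(\tfrac k2\arctan s\bigr)e_1
          +\sin\bigl(\tfrac k2\arctan s\bigr)e_2,}
    \label{eq:rotation}
\end{equation}
locally uniformly in \(|s|<1\). The Taylor radii of \(P_1\) tend to one. If
\(q_0\geq r\geq2\), all nonzero singular values of \(Z\) can be taken equal.
\end{theorem}

\begin{proof}
\emph{Choice of seed.} We choose a seed \(T\) and an exponent
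\(\nu\in\{0,2\}\).
\begin{itemize}
    \item If \(q_0=1\), take \(\nu=0\) and the dense seed with
    \(d=\lfloor m/2\rfloor\). Then
    \(d^2+2d-1\geq d^2+d/2\geq rm/4\), so \(d^2+2d>k\).

    \item If \(2\leq q_0<r\), take \(\nu=2\) and the dense seed with
    \(d=\lfloor r/2\rfloor+1\). Then \(d(d+1)/2>r^2/8>k\).

    \item If \(q_0\geq r\geq2\), take \(\nu=2\) and the chain seed with
    \(a=\lfloor(r+2)/4\rfloor\geq r/5\) and
    \(g+1=\lfloor q_0/2\rfloor\geq q_0/3\). Then
    \(2a(g+1)>rq_0/8\geq k\).
\end{itemize}
In each case there are pencils \(M_0,\ldots,M_k\) such that
\begin{equation}
    f_j(s):=s^{-\nu}v(s)^TM_j(s)v(s)=s^j+O(s^{j+1}).
    \label{eq:jets}
\end{equation}
When \(\nu=2\), each \(M_j\) is \(s^2\) times a constant matrix.

If \(\nu=0\), put \(S=T\oplus T\oplus I\), of size \(m\). If \(\nu=2\), then
\(T\oplus T\) has rank at most \(r\) and nullity at most \(q_0\). In this case
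put \(S=T\oplus T\oplus I\oplus s^2I\), with block sizes chosen to give rank
\(r\) and nullity \(q_0\). Empty blocks are omitted.

\emph{The coupling.} Define real polynomials \(\alpha,\beta\) by
\(\alpha\pm\ii\beta=(1\pm\ii s)^k\), and let
\[
    F(s)=-\begin{pmatrix}\alpha&\beta\\ \beta&-\alpha\end{pmatrix}
        =\sum_{j=0}^kF_js^j.
\]
Its eigenvalues \(\pm(1+s^2)^{k/2}\) are distinct in \(|s|<1\). We have
\[
    (\alpha,\beta)=(1+s^2)^{k/2}\bigl(\cos(k\arctan s),\sin(k\arctan s)\bigr).
\]
Hence the eigenvalue \(-(1+s^2)^{k/2}\) has projector \(u_ku_k^T\), with
\(u_k\) read in \(\C^2\). For \(\delta>0\), set
\[
    M=\Bigl(\sum_{j=0}^k\delta^{-j}F_j\otimes M_j\Bigr)\oplus0,
    \qquad S_\epsilon=S+\epsilon M.
\]

\emph{Isolation of two branches.} We claim that there is \(s_0>0\),
independent of \(\delta\), with the following property. For each fixed
\(\delta\), the pencil \(S_\epsilon\) commutes with a symmetric rank-two
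projector \(\Pi(s,\epsilon)\) that is jointly holomorphic for \(|s|\leq s_0\)
and small \(|\epsilon|\). For \(s\ne0\), the eigenvalues on its range differ
from all the others. They are the two smallest when \(s\) and \(\epsilon\) are
real, and both equal \(\lambda(s)\) when \(\epsilon=0\).

Let \(\Pi'(s,\epsilon)\) be the Riesz projector of \(S_\epsilon(s)\) for a
fixed small circle around zero. If \(\nu=0\), take \(\Pi=\Pi'\). If \(\nu=2\),
the constant and linear coefficients of \(S_\epsilon\) are those of \(S\).
Admissibility then shows that \(\Pi'S_\epsilon\Pi'\) and its \(s\)-derivative
vanish at \(s=0\). Therefore
\[
    s^{-2}S_\epsilon\Pi'+(I-\Pi')
\]
is jointly holomorphic. By the seed property, at \(s=\epsilon=0\) it has a
double eigenvalue zero and all its other eigenvalues are positive. Let \(\Pi\)
be its Riesz projector for a second small circle around zero. In both cases,
choose \(s_0\) so that the circles stay in the resolvent sets when
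\(\epsilon=0\) and \(|s|\leq s_0\). This choice does not involve \(M\), and
compactness extends it to small \(\epsilon\). The claim follows.

\emph{The effective matrix.} Let \(V_0(s)\) have the two columns
\((v,0,0)\) and \((0,v,0)\), and put
\(V=\Pi V_0(V_0^T\Pi V_0)^{-1/2}\). Then \(V^TV=I_2\), and
\(V^TS_\epsilon V\) represents \(S_\epsilon\) on the range of \(\Pi\). The
matrix \(s^{-\nu}(V^TS_\epsilon V-\lambda I_2)\) is jointly holomorphic and
vanishes at \(\epsilon=0\). In its \(\epsilon\)-derivative there, the terms
containing \(\partial_\epsilon V\) cancel, because \(SV_0=\lambda V_0\) and
\(V^TV=I_2\). Thus
\begin{equation}
    V^TS_\epsilon V
      =\lambda I_2+\epsilon s^\nu
         \Bigl(\sum_{j=0}^k\delta^{-j}F_jf_j(s)+O_\delta(\epsilon)\Bigr),
    \label{eq:effective}
\end{equation}
uniformly for \(|s|\leq s_0\).

Replace \(s\) by \(\delta s\). Let \(\delta\downarrow0\), with
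\(\epsilon=\epsilon(\delta)>0\) sufficiently small. By \eqref{eq:jets}, the
matrix in parentheses tends to \(F(s)\), uniformly for \(|s|\leq1\). Also
\(V(\delta s,\epsilon)\to V_0(0)\), which we rotate to \([e_1,e_2]\). On every
disk \(|s|\leq x<1\), the matrix in parentheses eventually has distinct
eigenvalues, and its eigenprojectors are holomorphic and converge to those of
\(F\). The bottom branch of \(S_\epsilon(\delta s)\) therefore meets no other
branch in \(0<|s|\leq x\), and its projector satisfies \eqref{eq:rotation}.

\emph{Return to the SVD.} If \(\nu=2\), the pencil \(S_\epsilon(\delta s)\) is
admissible of rank \(r\), and \eqref{eq:effective} gives \(\mu_0<\mu_1\). For
the chain seed, its constant term is a projector. If \(\nu=0\), its smallest
eigenvalue is simple at zero. Subtracting the linear Taylor polynomial of that
eigenvalue, times \(I\), makes it admissible with nullity one. In both cases
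Proposition~\ref{prop:realization} supplies \(Z\) and \(\cE\), and
\(\liminf\rho_1\geq1\).

Suppose that the Taylor radii exceeded some \(R>1\) along a subsequence.
Theorem~\ref{thm:upper} would then bound these projectors uniformly on the unit
disk. But \(u_ku_k^T\) is unbounded as \(s\to\ii\). Hence both radii tend to
one. Replacing \(\cE\) by \(\rho_1\cE\) makes \(\rho_1=1\) and preserves the
limit.
\end{proof}

\begin{coro}[Optimal order of the bounds]
\label{cor:lower}
Assume either case of \eqref{eq:kstar}, and let \(\tau\geq m+r\).
\begin{enumerate}
    \item For each \(0<x<1\), there are data for which every real rational
    function within \(1/3\) of \(e_1^TP_1(\sigma)e_1\) on \([0,x\rho_1]\) has
    numerator or denominator of degree at least
    \(\lfloor k_\star x/4\rfloor\).

    \item Let \(K_\star\) be the least \(K\) such that
    \(\|P_1-P_1^{[K]}\|\leq1/3\) on \([0,\rho_1/2]\) for all data of rank
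    \(r\). Then
    \begin{equation}
        \boxed{\lfloor rm/128\rfloor\leq K_\star\leq5rm+3.}
    \end{equation}

    \item For \(q=1\), the number \(N\) cannot be replaced by a number below
    \(k_\star/2\) in either inequality of \eqref{eq:growth}. In particular, for
    simple nullity,
    \begin{equation}
        \boxed{\frac14\binom m2\leq\sup_{Z,\cE}\rho_1\|\eta_1\|
        \leq\binom m2.}
        \label{eq:simple-nullity}
    \end{equation}
\end{enumerate}
\end{coro}

\begin{proof}
Zero columns do not change \(A\), and the lower bounds are trivial if
\(k_\star=0\). Otherwise apply Theorem~\ref{thm:rotation} with \(k=k_\star\).
The limiting entry is \(\cos^2(\frac k2\arctan\sigma)\). Since
\(\arctan x\geq\pi x/4\), it alternates between one and zero at
\(\lfloor kx/4\rfloor+1\) points of \([0,x]\). Choose data whose entry differs
from this limit by less than \(1/6\) on \([0,x]\). An approximant \(f\) has no
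pole there, and \(f-1/2\) changes sign at least \(\lfloor kx/4\rfloor\) times.
This proves the first statement.

The second follows from the first with \(x=1/2\) and from
Theorem~\ref{thm:upper}. For the third, \eqref{eq:rotation} gives
\(\|P_{1,1}\|\to k/2\). The proof of Theorem~\ref{thm:upper} shows that the
first inequality in \eqref{eq:growth}, with any exponent, implies the second
with the same number. When \(q_0=1\), we have \(N=\binom m2\) and
\(k_\star/2\geq N/4\).
\end{proof}

\section{Rank-one signals}

The restriction \(r\geq2\) above is necessary. Throughout this section,
\(r=1\) and \(q\in\{1,m-1\}\). Write \(\rho=\rho_q\). Let \(\Pi\) be the
rank-one projector \(I-P_{m-1}\) if \(q=m-1\), and \(P_1\) otherwise. Put
\[
    C(t)=(tZ+\cE)(tZ+\cE)^T,
    \qquad f(z,t)=\det(C(t)-zI).
\]
For \(0<|s|<\rho\), the projector \(\Pi(s)\) belongs to an algebraically simple
eigenvalue \(z(s)\) of \(C(1/s)=s^{-2}A(s)\). Let \(\cS\subset[0,\infty)\) be
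the closure of the union of the spectra of \(C(t)\) over \(t\in\R\). It
contains every \(\mu_j\).

\subsection{Dimension-free truncation}

\begin{prop}[Univalence of the eigenvalue]
\label{prop:univalence}
Every minor of \(C(t)-zI\) has degree at most two in \(t\). For
\(z\notin\cS\), the polynomial \(f(z,\cdot)\) has exactly one root in each of
the upper and lower half-planes. If \(z(s)\) is not constant, it takes each
value at most twice in \(0<|s|<\rho\). It is then injective on the open upper
half-disk and omits \(\cS\) there.
\end{prop}

\begin{proof}
Choose an orthonormal basis whose first vector spans the range of \(Z\). Only
the first row and column of \(C(t)\) depend on \(t\). The corner entry is
quadratic and the others are affine. This gives the degree bound, which is
preserved by a constant change of basis.

The limits of the eigenvalues as \(t\to\infty\) show that the coefficient of
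\(t^2\) in \(f\) is \(\|Z\|^2\det(W-zI)\). On the connected set
\(\C\setminus\cS\), this coefficient is nonzero and no root is real. For
\(z<0\) the roots are conjugate. Hence there is always one root in each
half-plane.

Suppose that \(z(s)\) is not constant, and let \(z_0=z(s_0)\). Then
\(f(z_0,\cdot)\not\equiv0\). Otherwise \(z_0\) would be an eigenvalue for every
\(t\), and simplicity at \(s_0\) would force \(z(s)\equiv z_0\). So \(z_0\) is
taken at most twice. If \(z_0\) is real and \(s_0\) is not, then
\(f(z_0,\cdot)\) is a real quadratic with negative discriminant. The same holds
for nearby real values of \(z\), so \(z_0\notin\cS\). Nonreal values lie
outside \(\cS\) automatically. Injectivity now follows from the root count.
\end{proof}

\begin{theorem}[No delay at rank one]
\label{thm:rank-one}
For \(r=1\) and \(q\in\{1,m-1\}\),
\begin{equation}
    \boxed{\|\Pi(s)\|\leq\frac{8\rho}{\rho-|s|}\quad(|s|<\rho),
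    \qquad
    \|P_{q,j}\|\leq22(j+1)\rho^{-j}.}
    \label{eq:rank-one}
\end{equation}
In particular, \(\|P_q(s)-P_q^{[K]}(s)\|\leq22(K+3)2^{-K}\) for
\(|s|\leq\rho/2\), in every dimension.
\end{theorem}

\begin{proof}
It suffices to treat \(\Im s>0\). Suppose first that \(z(s)\equiv z_0\). Then
\[
    \Pi=\frac{\adj(C-z_0I)}{\tr\adj(C-z_0I)}.
\]
The denominator is a real polynomial of degree at most two in \(1/s\). Thus
\(\Pi\) is rational, has norm one on the real line, and has at most one pole
\(a\) in the upper half-plane. Such a pole is simple and has \(|a|\geq\rho\).
The maximum principle gives
\(\|\Pi(s)\|\leq|b_a(s)|^{-1}\leq2\rho/(\rho-|s|)\), or
\(\|\Pi(s)\|\leq1\) if there is no pole.

Now suppose that \(z\) is not constant, and fix \(s'\) in the upper half-disk.
By Proposition~\ref{prop:univalence}, the rational function
\(s\mapsto(C(1/s)-z(s')I)^{-1}\) has only a simple pole at \(s'\) in the upper
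half-plane. On the real line its norm is at most \(1/\dist(z(s'),\cS)\). The
maximum principle gives
\[
    |b_{s'}(s)|\,\bigl\|(C(1/s)-z(s')I)^{-1}\bigr\|
       \leq\frac1{\dist(z(s'),\cS)}.
\]
As \(s'\to s\), the resolvent multiplied by \(z(s)-z(s')\) tends to \(\Pi(s)\).
Therefore
\[
    \|\Pi(s)\|\leq\frac{2\,\Im s\,|z'(s)|}{\dist(z(s),\cS)}.
\]
Koebe's theorem \cite[Theorem~2.3]{duren1983} states that a univalent function
on the disk with center \(s\) and radius \(d\) covers the disk with center
\(z(s)\) and radius \(d|z'(s)|/4\). Take \(d=\min\{\Im s,\rho-|s|\}\). The
image omits \(\cS\), so
\(\|\Pi(s)\|\leq8\Im s/d\leq8\rho/(\rho-|s|)\).

For \(j\geq1\), Cauchy's estimate on \(|s|=\rho j/(j+1)\) gives the coefficient
bound, since \(8(1+1/j)^j<22\). The case \(j=0\) is trivial. Finally,
\(\sum_{j>K}(j+1)2^{-j}=(K+3)2^{-K}\).
\end{proof}

\subsection{A sharp ceiling on the radius}

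Write \(Z=\theta uv^T\) with unit vectors \(u,v\) and \(\theta>0\). Put
\[
    \xi=u^T\cE v,\qquad a=\|\cE v-\xi u\|,\qquad b=\|\cE^Tu-\xi v\|.
\]
First-order perturbation gives \(\|P_{m-1,1}\|=a/\theta\).

\begin{theorem}[Full-nullity radius at rank one]
\label{thm:ceiling}
For every rank-one \(Z\) and every \(\cE\),
\begin{equation}
    \boxed{\rho_{m-1}^2\bigl(a^2+\max\{b^2-\mu_0,0\}\bigr)\leq2\theta^2.}
    \label{eq:ceiling}
\end{equation}
The constant is optimal: the supremum of \(\rho_{m-1}\|P_{m-1,1}\|\) over all
dimensions and all rank-one data equals \(\sqrt2\).
\end{theorem}

\begin{proof}
Rescale so that \(\theta=1\). Regard the signal eigenvalue \(z\) as a function
of \(t=1/s\) on \(|t|>R\), where \(R=1/\rho_{m-1}\). The corner entry of
\(C(t)\) is \((t+\xi)^2+b^2\). The rest of the first column is
\(t(\cE v-\xi u)+O(1)\), and the remaining block is constant. The Schur
complement therefore gives
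\[
    z=(t+\xi)^2+a^2+b^2+O(1/t).
\]
Let \(z_\star=\min\cS\). Then \(z_\star\leq\mu_0\), and the corner entry at
\(t=-\xi\) gives \(z_\star\leq b^2\).

By Proposition~\ref{prop:univalence} and conjugation, \(z-z_\star\) has no
nonreal zero. Its real zeros have even order, since \(z\geq z_\star\) on the
real axis. Thus \(s^2(z-z_\star)\), which equals one at \(s=0\), has a
holomorphic square root in the disk. We obtain
\[
    \omega(t)=\sqrt{z-z_\star}=t+\xi+\sum_{j\geq1}\beta_jt^{-j}
    \quad(|t|>R),
    \qquad 2\beta_1=a^2+b^2-z_\star.
\]

We apply the area argument to \(\omega\), which need not be univalent. For
\(R'>R\), let \(\Gamma\) be the image of the positively oriented circle
\(|t|=R'\). For \(w\notin\Gamma\), the equation \(\omega=w\) has
\(1-\ind_\Gamma(w)\) solutions in \(|t|>R'\). Since \(\omega^2\) takes each
value at most twice,
\[
    \ind_\Gamma(w)+\ind_\Gamma(-w)\geq0
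\]
for almost every \(w\). Integration over the plane yields
\[
    0\leq\int_\C\ind_\Gamma\,dA
     =\frac1{2\ii}\oint_{|t|=R'}\bar\omega\,d\omega
     =\pi\Bigl(R'^2-\sum_{j\geq1}j|\beta_j|^2R'^{-2j}\Bigr).
\]
Letting \(R'\downarrow R\) gives \(\beta_1\leq R^2\). Together with
\(z_\star\leq\min\{b^2,\mu_0\}\), this proves \eqref{eq:ceiling}.

For sharpness, let \(B\in\R^{(n+1)\times n}\) have \(B_{jj}=B_{j+1,j}=1\) and
all other entries zero. Take
\[
    Z=\begin{pmatrix}e_1^T\\0\end{pmatrix},
    \qquad
    \cE=\begin{pmatrix}0\\B\end{pmatrix}.
\]
Then \(\theta=1\) and \(a=\sqrt2\). The nonzero eigenvalues of \(C(t)\) are
those of \(B^TB+t^2e_1e_1^T\), and \(B^TB\) is tridiagonal with entries
\(1,2,1\). Parametrize \(\C\setminus[0,4]\) by \(z=2+y+1/y\), with
\(0<|y|<1\). The eigenvalue equation there is
\[
    s^2=e_1^T(zI-B^TB)^{-1}e_1=y\,\frac{1-y^{2n}}{1-y^{2n+2}}.
\]
Fix \(0<x<1\). For large \(n\) and all \(|s|\leq x\), Rouch\'e's theorem gives
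exactly one root in \(|y|<x\), counted with multiplicity, and none on
\(|y|=x\). This root is the signal branch, which therefore meets no other
branch. Hence \(\liminf_n\rho_{m-1}\geq1\), and
\(\rho_{m-1}\,a\to\sqrt2\).
\end{proof}

\begin{observation}[Scope of the results]
The examples of Theorem~\ref{thm:rotation} have two very close singular values.
They describe the worst case and make no assertion about typical random noise.
They concern \(q=1\), which is the complete null space when \(q_0=1\). For
\(q\geq2\), Theorem~\ref{thm:upper} still applies, but we do not determine the
optimal order, apart from the case \(r=1\), \(q=m-1\). The exact constant in
\eqref{eq:simple-nullity} also remains open.
\end{observation}

\section{Relation to earlier bounds and to the BBP transition}

Classical remainder estimates control the projector series through the size of
the perturbation and an isolation distance \cite[Ch.~II, \S3]{kato1995}. The
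low-rank expansions of Nekrutkin \cite{nekrutkin2010} and Xia \cite{xia2021}
require a perturbation smaller than half the signal gap. Stankewitz and Wahl
\cite{sw2026} give recent higher-order projector expansions, also in a
perturbative regime. As \cite{lcp2026} stresses, a sufficient norm condition
does not give the true radius. Theorems~\ref{thm:upper} and~\ref{thm:rank-one}
hold on the whole disk. Corollary~\ref{cor:lower} shows that, from rank two
on, a bound in terms of the radius must depend on the dimension. We know of no
earlier lower bound of this kind.

Several of the ideas used here have older sources. That the growth of an
algebraic function on a disk of regularity is controlled by its degree is a
theme of Roytwarf and Yomdin \cite{ry1997}. Proposition~\ref{prop:blaschke} is
an argument of Bernstein--Walsh type. Plane curves can have branches whose
order of contact is quadratic in the degree \cite{gzn2000}. Our examples
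produce a related effect under the constraints of symmetry, positivity and
prescribed rank. The exponents \(i+hn\) in the chain seed follow the
baby-step, giant-step scheme of Paterson and Stockmeyer \cite{ps1973}.
Prescribing an effective matrix by weak coupling is the idea behind
perturbative gadgets \cite{kkr2006}, and we isolate the two branches by Kato's
reduction process. The area argument in Theorem~\ref{thm:ceiling} is
Gronwall's \cite[Ch.~2]{duren1983}, in the averaged form familiar from
mean-valent functions \cite{hayman1994}.

The ceiling \eqref{eq:ceiling} also bears on the comparison with the BBP
threshold \cite{bbp2005,benaych2012} raised in \cite{lcp2026}. Let \(Z\) be
deterministic of rank one, and let \(\cE\) have independent standard Gaussian
entries. Suppose that \(m/\tau\to c\in(0,1)\) and
\(\theta/\sqrt\tau\to\vartheta\). Then \(a^2/\tau\to c\) and
\(b^2/\tau\to1\) in probability. The matrix \(W\) is Wishart of size \(m-1\)
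with \(\tau-1\) degrees of freedom, so \(\mu_0/\tau\to(1-\sqrt c)^2\)
\cite{silverstein1985}. Consequently,
\begin{equation}
    \rho_{m-1}\leq
    \frac{\sqrt2\,\theta}{\sqrt{a^2+\max\{b^2-\mu_0,0\}}}
    \longrightarrow\frac{\vartheta}{c^{1/4}}=\sigma_{\mathrm{BBP}}
\end{equation}
in probability. Thus the BBP value is the limit of an upper bound that holds
for every individual realization.

\section{Conclusion}

The exceptional-point radius gives a truncation bound that is uniform over the
data, at the cost of a delay of order \(rm\). For the smallest left singular
vector, with \(r\geq2\) and \(\tau\geq m+r\), this delay is unavoidable and
rational approximation does not remove it. For simple nullity, the exact null
vector can turn on the order of \(m^2\) times before the noise reaches half the
radius.

At rank one, the characteristic polynomial is quadratic in the signal strength,
and a nonconstant isolated eigenvalue is univalent on a half-disk. This
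removes the dependence on dimension for the smallest singular vector and for
the complete null space. It also limits the full-nullity radius to \(\sqrt2\)
times the noise level at which the first-order error reaches one.

\end{document}
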